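\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[The martingale monotonicity principle]{The monotonicity principle for martingale transport plans in general dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given probability measures $\mu$ and $\nu$ in convex order on $\R^d$, every optimal martingale transport plan between them is concentrated on a set whose finite subsets cannot be improved. On the real line the converse is also true. We show that it fails in every dimension $d\ge2$, for the distance cost and for every continuous cost that is non-trivial on some line. It fails for smooth compactly supported marginals, and even for plans lying on the contact set of a dual triple. In fact, an optimal and a non-optimal plan can have the same null sets and the same conditional laws, so that no property of supports characterizes optimality. We trace this to convex functions whose Jensen gap depends on the plan. We then prove the converse in all dimensions, together with a global Rockafellar theorem, when the convex order is strict and $\mu\le\nu$ outside a compact subset of the interior of $\conv(\supp\nu)$. Strictness cannot be dropped, and $\mu\le\nu$ cannot be relaxed to $\mu\le(1+\eps)\nu$.
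\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

We ask whether the optimality of a one-step martingale in $\R^d$ can be recognized from the set of paths that it uses. For probability measures $\mu,\nu$ with finite first moments, let $MT(\mu,\nu)$ be the set of their couplings $d\pi=d\pi_x\,d\mu$ in which $\pi_x$ has barycenter $x$. By Strassen's theorem \cite{St}, it is non-empty exactly when $\mu\le_C\nu$ in the convex order. The martingale transport problem is
\begin{equation}\label{MOT}
\text{Minimize}\quad\cost[\pi]=\int c(x,y)\,d\pi\quad\text{over}\quad\pi\in MT(\mu,\nu).
\end{equation}
Maximization is covered by changing the sign of $c$. Unless stated otherwise, $c$ is continuous and
\begin{equation}\label{growth}
|c(x,y)|\le a(x)+b(y)
\end{equation}
for finite Borel functions $0\le a\in L^1(\mu)$ and $0\le b\in L^1(\nu)$. This bound is automatic for compactly supported marginals. We write $\pi_x(g)=\int g\,d\pi_x$.

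Without the martingale constraint, a plan is optimal if and only if it is concentrated on a $c$-cyclically monotone set \cite{ST}, although this can fail for costs that take the value $+\infty$ \cite{AP}. The martingale analogue of cyclical monotonicity is due to Beiglb\"ock--Juillet \cite{BJ}. We use it in the dual form adopted by Ghoussoub--Kim--Lim \cite{GKL}.

\begin{definition}
Let $X,Y\subseteq\R^d$ be Borel. Borel functions $\alpha:X\to\R$, $\gamma:X\to\R^d$ and $\beta:Y\to\R$ form an \emph{admissible triple} if, with $A_x(y):=-\alpha(x)-\gamma(x)\cdot(y-x)$,
\begin{equation}\label{adm}
\beta(y)+A_x(y)\le c(x,y)\quad\text{on }X\times Y.
\end{equation}
A set on which equality holds for some admissible triple is a \emph{$c$-contact layer}. A set is \emph{$c$-finitely exposable} if all its finite subsets are $c$-contact layers.
\end{definition}

By linear programming duality, the last property says that no finitely supported measure on the set can be made cheaper while keeping its marginals and its conditional barycenters. The following is known as the monotonicity principle.

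\begin{theorem}\label{known}
\begin{enumerate}
\item {\rm(\cite{BJ,Z,BG})} In any dimension, an optimal plan is concentrated on a $c$-finitely exposable Borel set. The same holds for real-valued Borel costs that are bounded below, provided the optimal value is finite.
\item {\rm(\cite{BJ}; see \cite{Gr,BJMP} for more general costs)} If $d=1$ and $c$ is bounded and continuous, every martingale plan concentrated on such a set is optimal.
\end{enumerate}
\end{theorem}

Part (1) underlies the structure theory of \cite{GKL}. It is shown there that a finitely exposable set supporting a martingale splits, along a convex paving, into contact layers, a result presented as the counterpart of Rockafellar's theorem. To complete the analogy one needs part (2) in higher dimensions.

\medskip
\noindent{\bf Question:} {\it Let $d\ge2$. Is a martingale plan optimal whenever it is concentrated on a $c$-finitely exposable set? Is it at least optimal when it is concentrated on a single $c$-contact layer?}
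\medskip

The second answer is positive if $\beta\in L^1(\nu)$. Indeed, if $\pi$ lies on the contact layer and $\pi'\in MT(\mu,\nu)$, one can then integrate
\begin{equation}\label{easy}
\pi_x\big(c(x,\cdot)-\beta\big)=A_x(x)\le\pi'_x\big(c(x,\cdot)-\beta\big)
\end{equation}
against $\mu$. In \cite[Lemma 5.3(2)]{GKL} the conclusion is stated with no integrability condition. We shall see that both answers are negative in general, so such a condition is needed there. The extremal structure theorems of \cite{GKL} are not affected. We shall also see that both answers are positive under a higher dimensional form of the dispersion assumption of Hobson--Klimmek \cite{HK}.

The closest earlier work is that of Beiglb\"ock--Hasenbichler--Pammer \cite{BHP} on a nonlinear problem, the martingale Benamou--Brenier problem. For $d\ge2$ they find compactly supported irreducible marginals joined by a Bass martingale that is not optimal, and they note that a strict form of irreducibility makes the potential integrable and restores optimality. The failure of a dual certificate through non-integrability is therefore their discovery, and our counterexample rests on the same phenomenon. Here it is obtained for the linear problem \eqref{MOT}, with a prescribed cost and smooth marginals. We also borrow from Br\"uckerhoff--Juillet \cite{BrJ} the idea of freezing a one-dimensional martingale by moving its pieces slightly off their line. De March \cite{DM} describes the optimizers in $\R^d$ by a monotone set that depends on the marginals, which leaves the Question open.

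Section \ref{s:main} contains the precise statements. Section \ref{s:gap} identifies the obstruction to optimality, and Section \ref{s:disp} proves the positive result. The counterexample is built in Sections \ref{s:chain} and \ref{s:ex}.

\section{Main results}\label{s:main}

We denote by $\Omega$ the interior of $\conv(\supp\nu)$ in $\R^d$.

\begin{definition}
\begin{enumerate}
\item The measures $\mu\le_C\nu$ are in \emph{strict convex order} if $\mu(\Omega)=1$ and $\int g\,d(\nu-\mu)>0$ for every lower semi-continuous convex $g:\R^d\to[0,\infty]$ in $L^1(|\nu-\mu|)$ that does not agree on $\Omega$ with an affine function.
\item A cost $c$ is \emph{non-trivial on a line} if there are a line $\mathcal L$ and points $p,q\in\mathcal L$ such that $c(p,\cdot)-c(q,\cdot)$ is not affine on $\mathcal L$.
\end{enumerate}
\end{definition}

The second condition holds for $\pm|x-y|^r$ with $0<r\ne2$, and in particular for both problems studied in \cite{GKL}.

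\begin{theorem}[\bf Contact layers do not certify optimality]\label{neg}
Let $d\ge2$ and let $c$ be continuous and non-trivial on a line. There exist probability measures $\mu,\nu$ in strict convex order, with densities in $C_c^\infty(\R^d)$, and $\pi\in MT(\mu,\nu)$ such that:
\begin{enumerate}
\item $\pi$ is concentrated on a $c$-contact layer, for a triple that is bounded outside every neighbourhood of a single point.
\item $\pi$ is not optimal.
\item There is an optimal martingale plan $\tilde\pi$, between other marginals with $C_c^\infty$ densities, which has the same null sets and the same conditional laws as $\pi$.
\item $\pi$ is the limit in total variation of optimal plans whose marginal densities converge in $C^k$ for every $k$.
\end{enumerate}
\end{theorem}

By (2) and (3), the Question cannot be repaired by a finer notion of monotone set. No property of the null sets and conditional laws of a plan is equivalent to optimality. This also applies to the monotonicity of kernels introduced by Backhoff-Veraguas--Pammer \cite{BP}. By (2) and (4), the value of \eqref{MOT} is discontinuous even under smooth convergence of the marginals.

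To describe the obstruction, assume $\mu(\Omega)=1$ and let $f:\R^d\to[0,\infty]$ be convex, lower semi-continuous and finite on $\Omega$. Its \emph{Jensen gap} under $\pi\in MT(\mu,\nu)$ is
\[
J_f(\pi)=\int\big(\pi_x(f)-f(x)\big)\,d\mu(x)\in[0,\infty].
\]
This is the price of the delta-hedged claim $f$ in the model $\pi$; compare the tangent convex functions of \cite{DT}. If $f\in L^1(\nu)$, it equals $\int f\,d(\nu-\mu)$. We call $f$ a \emph{bubble} for $(\mu,\nu)$ if $J_f$ is not constant on $MT(\mu,\nu)$.

\begin{theorem}[\bf The role of bubbles]\label{bub}
Assume $\mu\le_C\nu$ and $\mu(\Omega)=1$.
\begin{enumerate}
\item If there is no bubble, then for every cost, every plan in $MT(\mu,\nu)$ concentrated on a contact layer is optimal.
\item If there is a bubble, then for some bounded continuous cost, a non-optimal plan in $MT(\mu,\nu)$ is concentrated on a finitely exposable set.
\end{enumerate}
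\end{theorem}

\begin{theorem}[\bf Case of dispersed marginals]\label{pos}
Let $\mu,\nu$ be in strict convex order on $\R^d$, and suppose that $\mu\le\nu$ outside a compact subset of $\Omega$. Then there is no bubble, and the following are equivalent for $\pi\in MT(\mu,\nu)$:
\begin{enumerate}
\item $\pi$ is optimal.
\item $\pi$ is concentrated on a $c$-finitely exposable set.
\item $\pi$ is concentrated on a single $c$-contact layer.
\end{enumerate}
\end{theorem}

The implication from (2) to (3) is a global Rockafellar theorem. It gives one triple for the whole plan, however many components its paving in the sense of \cite{GKL} may have.

\begin{example}\label{exs}
Suppose that $\Omega\neq\emptyset$ and that the pair is irreducible \cite{DT}, that is, some plan $\hat\pi$ satisfies $\overline{\conv}(\supp\hat\pi_x)=\overline\Omega$ for $\mu$-a.e.\ $x$. Then the convex order is strict (Remark \ref{irr}). Theorem \ref{pos} therefore covers:
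\begin{itemize}
\item centered Gaussians with covariances $0<\Sigma_\mu<\Sigma_\nu$;
\item all such irreducible pairs with $\supp\mu$ compact in $\Omega$. These include the diffusion example of \cite[Section 6]{GKL} and the pairs for which Mattesini--Wiesel \cite{MW} prove continuity of the value.
\end{itemize}
\end{example}

\begin{corollary}[\bf Sharpness]\label{sharp}
Let $d\ge2$, $c(x,y)=|x-y|$ and $\eps>0$. In each of the following classes, some marginals admit a non-optimal plan concentrated on a $c$-finitely exposable set:
\begin{enumerate}
\item pairs in strict convex order with $\mu\le(1+\eps)\nu$ on $\R^d$;
\item pairs on a ball whose densities are smooth, within $\eps$ of the uniform density, and equal near the boundary.
\end{enumerate}
\end{corollary}

These results stop short of classifying all marginals for which finite exposability implies optimality. Absence of bubbles is necessary, but without dispersion we prove it sufficient only for contact layers.

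\section{The Jensen gap of a contact layer}\label{s:gap}

Following \cite[Section 6]{GKL}, we attach to an admissible triple the convex function
\[
\chi=\sup_{x\in X}\,\big(A_x-a(x)\big),
\]
which we call its \emph{potential}. By \eqref{growth} and \eqref{adm}, $\chi\le b-\beta$ on $Y$. Hence, if $\Gamma$ is a contact layer for the triple,
\begin{equation}\label{chi}
A_x\le\chi+a(x)\ \text{ on }\R^d,\qquad \chi(y)\le A_x(y)+a(x)+2b(y)\ \text{ for }(x,y)\in\Gamma.
\end{equation}
We may subtract one affine function from all the $A_x$ and add it to $\beta$. In particular we may arrange that $\chi\ge0$.

\begin{lemma}\label{defect}
Suppose $\mu(\Omega)=1$, and let $\pi\in MT(\mu,\nu)$ be concentrated on a contact layer with potential $\chi\ge0$. Then $\chi$ is finite on $\Omega$, $J_\chi(\pi)\le2\int a\,d\mu+2\int b\,d\nu$, and
\[
\cost[\pi']-\cost[\pi]\ge J_\chi(\pi)-J_\chi(\pi')\quad\text{for all }\pi'\in MT(\mu,\nu).
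\]
\end{lemma}

\begin{proof}
The function $\chi$ is finite on $\conv Y$, which contains $\Omega$ because $\nu(Y)=1$. Integrating \eqref{chi} gives, for $\mu$-a.e.\ $x$,
\begin{equation}\label{chi2}
\chi(x)\le\pi_x(\chi)\le A_x(x)+a(x)+2\pi_x(b)\le\chi(x)+2a(x)+2\pi_x(b).
\end{equation}
This bounds $J_\chi(\pi)$ and shows that $u(x):=A_x(x)-\chi(x)$ is in $L^1(\mu)$. Also $r:=\beta+\chi$ is in $L^1(\nu)$, since $-2a(x)-b(y)\le r(y)\le b(y)$ holds $\pi$-a.e. If $J_\chi(\pi')<\infty$, we integrate \eqref{adm} against $\pi'_x$ and then against $\mu$, and obtain
\[
\cost[\pi']\ge\int r\,d\nu+\int u\,d\mu-J_\chi(\pi').
\]
Equality holds for $\pi'=\pi$. If $J_\chi(\pi')=\infty$ there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bub}]
Item (1) follows from Lemma \ref{defect}. For (2), let $f$ be a bubble. Take $\varphi_i\in C_c(\Omega)$ with $0\le\varphi_i\uparrow1$. Then
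\[
J_f(\pi)=\sup_i\int\varphi_i(x)\big(f(y)-f(x)\big)\,d\pi,
\]
so $J_f$ is lower semi-continuous on the weakly compact set $MT(\mu,\nu)$. Its minimizers form a non-empty compact convex set $\mathcal P$, and there is a plan $\pi^*\notin\mathcal P$. By the Hahn--Banach theorem, some bounded continuous $c$ satisfies $\cost[\pi^*]<\min_{\mathcal P}\cost$.

Let $\pi^k$ minimize $\cost+kJ_f$. Then $J_f(\pi^k)\le\min J_f+2\|c\|_\infty/k$, so all limit points of $(\pi^k)$ lie in $\mathcal P$. For large $k$, the plan $\pi^k$ is thus not optimal for $c$.

Since $\min J_f<\infty$, we have $f<\infty$ $\nu$-a.e. Let $p(x)\in\partial f(x)$ be a Borel selection on $\Omega$. Put $T(x,y)=f(y)-f(x)-p(x)\cdot(y-x)$ on $\Omega\times\{f<\infty\}$ and $T=0$ elsewhere, so that $J_f(\pi)=\int T\,d\pi$ for every plan. By Theorem \ref{known}(1), $\pi^k$ is concentrated on a $(c+kT)$-finitely exposable subset of $\Omega\times\{f<\infty\}$. Subtracting $k(f,p,f)$ from the triples shows that this set is $c$-finitely exposable.
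\end{proof}

\section{When the marginals are dispersed}\label{s:disp}

We truncate a convex function in two ways, in slope and in height. For a proper lower semi-continuous convex $g\ge0$, the functions
\[
g_j(y)=\inf_z\{g(z)+j|y-z|\}
\]
are convex and Lipschitz, and they increase to $g$. On a compact subset of $\inte\{g<\infty\}$ they equal $g$ for large $j$.

\begin{lemma}\label{trunc}
Let $\pi\in MT(\mu,\nu)$ and let $g:\R^d\to[0,\infty]$ be Borel.
\begin{enumerate}
\item If $g$ is convex, lower semi-continuous and in $L^1(|\nu-\mu|)$, then
\[
\int_{\{g<\infty\}}\big(\pi_x(g)-g(x)\big)\,d\mu\le\int g\,d(\nu-\mu).
\]
\item Suppose that $\mu\le\nu$ outside a compact set on which $g$ is bounded, and that $\pi_x(g)\le g(x)+\omega(x)$ $\mu$-a.e., where $0\le\omega\in L^1(\mu)$. Then $g\in L^1(|\nu-\mu|)$ and $\int g\,d(\nu-\mu)\le\int\omega\,d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
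For (1), we have $\int(\pi_x(g_j)-g_j(x))\,d\mu=\int g_j\,d(\nu-\mu)$. Apply Fatou's lemma on the left and dominated convergence on the right.

For (2), note that $\pi_x(g\wedge R)\le\pi_x(g)\wedge R\le g(x)\wedge R+\omega(x)$. Hence
\[
\int g\wedge R\,d(\nu-\mu)^+\le\int g\,d(\mu-\nu)^++\int\omega\,d\mu<\infty,
\]
and we let $R\to\infty$.
\end{proof}

\begin{remark}\label{irr}
Let $\hat\pi$ be as in Example \ref{exs}, and let $g$ be as in (1) with $\int g\,d(\nu-\mu)\le0$. Since $\mu\ne\nu$, the set $\{g<\infty\}$ has positive $\mu$-measure, and $\hat\pi_x(g)=g(x)$ for almost every $x$ in it. For such an $x$, the function $g$ is finite $\hat\pi_x$-a.e., hence on $\Omega$, and it agrees $\hat\pi_x$-a.e.\ with a supporting affine function at $x\in\Omega$. Thus $g$ is affine on $\Omega$, and irreducible pairs are in strict convex order.
\end{remark}

\begin{proof}[Proof of Theorem \ref{pos}]
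Let $\mu\le\nu$ outside the compact set $K\subseteq\Omega$. If $J_f(\pi)<\infty$, the two parts of Lemma \ref{trunc} give
\[
J_f(\pi')\le\int f\,d(\nu-\mu)\le J_f(\pi)\quad\text{for every plan }\pi'.
\]
By symmetry $J_f$ is constant. So there is no bubble, and (3) implies (1) by Theorem \ref{bub}. That (1) implies (2) is Theorem \ref{known}.

Assume (2), and let $\Gamma$ be a finitely exposable concentration set. As in \cite[Lemma 5.1]{GKL}, we may shrink it so that its first projection $X$ is a Borel subset of $\Omega$ and, for every $x\in X$, the measure $\pi_x$ has barycenter $x$, the fiber $\Gamma_x$ has full $\pi_x$-measure, and $x$ is in the relative interior of $\conv\Gamma_x$.

Fix $x_0\in\Omega$. For each non-empty finite $F\subseteq\Gamma$, choose an exposing triple defined on the projections of $F$, with affine functions $A^F_x$ and potential $\chi_F$. Normalize it so that $\chi_F\ge0=\chi_F(x_0)$. Limits in $F$ are taken along an ultrafilter containing all the sets $\{F:F\supseteq F_0\}$.

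\medskip\noindent{\bf Step 1: the potentials are locally bounded on $\Omega$.}
Let $Q\subseteq\Omega$ be a polytope with $K\cup\{x_0\}\subseteq\inte Q$, and suppose that $M_F:=\max_Q\chi_F\to\infty$. The function $f=\lim\chi_F/M_F$ is convex with values in $[0,\infty]$. It satisfies $f(x_0)=0$ and $f\le1$ on $Q$, and it equals $1$ at some vertex of $Q$.

Let $x\in X$ with $f(x)<\infty$. By \eqref{chi}, $A^F_x/M_F\to f$ on $\Gamma_x$, and $\lim A_x^F(x)/M_F\le f(x)$. Any given point of $\Gamma_x$ occurs with positive weight in some representation of $x$ as a convex combination of points of $\Gamma_x$. Since $f\ge0$, it follows that $f$ is finite on $\Gamma_x$. Therefore $f$ agrees on $\Gamma_x$ with an affine function whose value at $x$ is at most $f(x)$. We conclude that
\begin{equation}\label{super}
\pi_x(h)\le f(x)\quad\text{for all $x\in X$ and all Borel $h$ with $0\le h\le f$.}
\end{equation}

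The function $f$ need not be Borel on the boundary of its domain. Let $\bar f$ be its lower semi-continuous envelope. Choose a Borel $f_*$ with $\bar f\le f_*\le f$ that dominates $\mu$-a.e.\ every Borel minorant of $f$, by taking an essential supremum. By \eqref{super}, $x\mapsto1_X(x)\pi_x(f_*)$ is such a minorant, so $\pi_x(f_*)\le f_*(x)$ $\mu$-a.e. Lemma \ref{trunc}(2) applies with $\omega=0$. Since $\bar f=f_*$ on $K$, which carries $(\mu-\nu)^+$, we get
\[
\int\bar f\,d(\nu-\mu)\le\int f_*\,d(\nu-\mu)\le0.
\]
By strictness, $\bar f$ is affine on $\Omega$, and therefore so is $f$. A non-negative affine function on $\Omega$ that vanishes at $x_0$ is zero. This contradicts the value $1$ at a vertex of $Q$.

\medskip\noindent{\bf Step 2: passage to the limit.}
Let $x\in X$. By Step 1 and \eqref{chi}, $A^F_x$ is bounded above near $x$ along the ultrafilter. It is bounded below at each point of $\Gamma_x$, hence at $x$. So it converges to an affine function $A_x$. For $(x,y)\in\Gamma$ and $x'\in X$ we obtain in the limit
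\[
c(x,y)-A_x(y)\le c(x',y)-A_{x'}(y).
\]
The upper semi-continuous function $\beta=\inf_{x\in X}(c(x,\cdot)-A_x)$ therefore satisfies \eqref{adm} on $X\times\{\beta>-\infty\}$, with equality on $\Gamma$. Appendix \ref{app} makes $x\mapsto A_x$ Borel, and (3) follows.
\end{proof}

\section{A chain of convex cells}\label{s:chain}

We now build a chain of cells along which a convex function that is affine on each cell must double its bend at every step. A bounded convex function cannot do this. Its bend across the first wall will thus be controlled by its Jensen gaps inside the cells, with summable weights.

For a bounded open convex set $U$, fix a probability measure $\nu_U$ with a smooth density that is positive exactly on $U$. Let $z$ be its barycenter, and let $\mu_U$ be its image under $y\mapsto(y+z)/2$. The support of $\mu_U$ is compact in $U$.

\begin{lemma}\label{cell}
For every compact $Q\subseteq U$ there is a constant $C$ such that, if $g\in L^1(\nu_U)$ is convex on $U$ and $L$ is a supporting affine function at $z$, then
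\[
0\le g-L\le C\int g\,d(\nu_U-\mu_U)\quad\text{on }Q.
\]
\end{lemma}

\begin{proof}
We may assume $L=0$. Then $g((y+z)/2)\le g(y)/2$, so the integral is at least $\frac12\int g\,d\nu_U$. At a point of $Q$, $g$ is at most its mean over a ball of fixed small radius, on which the density of $\nu_U$ is bounded below.
\end{proof}

Write points of $\R^d$ as $(s,t,w)\in\R\times\R\times\R^{d-2}$. For $n\in\mathbb Z$ set
\[
\ell_n=2^n\Big(s-n+2+\frac{(-1)^n}{3}\,t\Big),\qquad m_n=s-n-(-1)^nt,
\]
and let $S(s,t,w)=(s+1,-t,w)$. Then
\[
\ell_{n+1}-\ell_n=2^nm_n,\qquad \ell_{n+1}\circ S=2\ell_n,\qquad m_{n+1}\circ S=m_n.
\]
Uniformly on bounded sets, $\ell_n$ tends to $0$ from above as $n\to-\infty$, and $2^{-n}\ell_n\to-\infty$ as $n\to+\infty$. So $\max_k\ell_k$ is positive and is locally a finite maximum. Define the compact convex cells
\[
P_n=\{|t|\le2,\ |w|_\infty\le1,\ \ell_n=\max_k\ell_k\}=S^nP_0.
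\]
Their interiors are disjoint, and they have the following properties.
\begin{itemize}
\item[(a)] On $P_n$ we have $m_n\le0\le m_{n-1}$, and so $n-3\le s\le n+2$.
\item[(b)] For $t=0$ we have $\ell_{n+1}-\ell_n=2^n(s-n)$. Hence $(-\frac12,0,0)\in\inte P_0$, and near the origin $P_0$ and $P_1$ are the two sides of the hyperplane $\{m_0=0\}$.
\item[(c)] The point $\xi=(0,2,0)$ lies in $P_0\cap P_2$. Indeed, at $\xi$ we have $\ell_0=\ell_2=\frac83$ and $\ell_1=\frac23$, while $\ell_k<0$ for $k\ge3$ and $\ell_k<2$ for $k<0$.
\end{itemize}
Fix a norm on the space of affine functions, and put $\|L\|_n=\|L\circ S^n\|$. The next lemma is in the spirit of \cite[Proposition 7.6]{GKL}, with cells that only touch in place of cells that overlap.

\begin{lemma}\label{lever}
There are a compact $Q_0\subseteq\inte P_0$ and a constant $C$ with the following property. If $e\ge0$ and $L_0,L_1,L_2$ are affine with $L_j\le L_i+e$ on $S^iQ_0$ for all $i,j\in\{0,1,2\}$, then
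\[
\|L_1-L_0\|_0\le\tfrac23\|L_2-L_1\|_1+Ce.
\]
\end{lemma}

\begin{proof}
Suppose first that $L_j\le L_i$ on $P_i$ for all $i,j$. Then $L_i=L_j$ on $P_i\cap P_j$. By (b), $L_1-L_0=\lambda m_0$ and $L_2-L_1=\lambda'm_1$ for some $\lambda,\lambda'$. By (c),
\[
0=\lambda m_0(\xi)+\lambda'm_1(\xi)=-2\lambda+\lambda'.
\]
Hence $\|L_2-L_1\|_1=2\|L_1-L_0\|_0$.

If the lemma fails, take a counterexample with $C=k$ for the $k$-th set of a compact exhaustion of $\inte P_0$. Normalize it by $L_0=0$ and $\|L_1\|_0=1$. Then $\|L_2-L_1\|_1\le\frac32$ and $e\le1/k$. A subsequential limit falls under the first paragraph, which gives $2\le\frac32$, a contradiction.
\end{proof}

Choose an open convex set $U$ with $Q_0\cup\{(-\frac12,0,0)\}\subseteq U$ and $\overline U\subseteq\inte P_0$. We make the chain bounded by a projective transformation; see \cite{HS} for its use on the line. On $H=\{s>0\}$, consider the involution $\Phi(s,t,w)=(1,t,w)/s$. For a function $g$ and a measure $\sigma$ on $H$, put
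\[
g^\Phi=s\,(g\circ\Phi),\qquad\sigma^\Phi=\Phi_\#(s\,\sigma),\qquad\text{so that}\quad\int g\,d\sigma^\Phi=\int g^\Phi\,d\sigma.
\]
The map $\Phi$ preserves segments, and the involution $g\mapsto g^\Phi$ preserves affine functions and convex functions. For $n\ge4$, so that $s\ge1$ on $P_n$, define
\begin{gather*}
\hat P_n=\Phi(P_n),\qquad V_n=\Phi(S^nU),\qquad\hat\ell_n=\ell_n^\Phi,\\
\mu_n=(S^n_\#\mu_U)^\Phi,\qquad\nu_n=(S^n_\#\nu_U)^\Phi.
\end{gather*}
Then $\mu_n\le_C\nu_n$, their common mass is at most $n+2$, and the cells $\hat P_n$ shrink to the origin. Each $C^k$ norm of the densities grows polynomially in $n$. Thus
\[
\mu_*=\sum_{n\ge4}(3/4)^n\mu_n,\qquad\nu_*=\sum_{n\ge4}(3/4)^n\nu_n
\]
have densities in $C_c^\infty(\R^d)$. Let $\Omega_*=\conv\bigcup_nV_n$, and let $\osc_Qg$ be the uniform distance on $Q$ from $g$ to the affine functions.

\begin{proposition}\label{control}
For every compact $Q\subseteq\Omega_*$ there is a constant $C$ such that
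\[
\osc_Qg\le C\int g\,d(\nu_*-\mu_*)\quad\text{for all convex }g:\R^d\to\R.
\]
\end{proposition}

\begin{proof}
Let $e_n=\int g\,d(\nu_n-\mu_n)\ge0$ and $E=\sum_n(3/4)^ne_n$. Let $L_n$ be an affine function supporting $G=g^\Phi$ at $S^nz$. By Lemma \ref{cell}, $L_j\le G\le L_i+Ce_i$ on $S^iQ_0$, with $C$ independent of $i$. By Lemma \ref{lever}, the numbers $\delta_n=\|L_{n+1}-L_n\|_n$ satisfy
\[
\delta_n\le\tfrac23\delta_{n+1}+C(e_n+e_{n+1}+e_{n+2}).
\]
Since $g$ is bounded on bounded sets, $G=O(n)$ on $P_n$. As $L_n$ supports $G$ at the interior point $S^nz$, we get $\|L_n\|_n=O(n)$, and so $\delta_n=O(n)$. Iterating the inequality now gives
\[
\delta_k\le C\sum_{n\ge k}(2/3)^{n-k}e_n\le C_kE,
\]
with $C_k$ independent of $g$. Together with Lemma \ref{cell}, this shows that $g(v)-L_4^\Phi(v)\le C_vE$ for each $v\in\bigcup_nV_n$. The set $Q$ lies in the convex hull of finitely many such points, and $g-L_4^\Phi$ is convex and non-negative on $H$. The claim follows.
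\end{proof}

We shall also need that the cells are exponentially well separated by the $\hat\ell_n$.

\begin{lemma}\label{sep}
For every compact $Z\subseteq\inte P_0$ there is $c_Z>0$ such that, for distinct $k,n\ge4$ and $N=\max(k,n)$,
\[
\hat\ell_k-\hat\ell_n\ge c_Z\,2^N/N\quad\text{on }\Phi(S^kZ).
\]
\end{lemma}

\begin{proof}
For each $j\ne0$, the function $\ell_0-\ell_j$ is positive on $\inte P_0$, and so is $\ell_0$. The behaviour of $\ell_j$ as $j\to\pm\infty$ then gives $\ell_0-\ell_j\ge c'2^{\max(j,0)}$ on $Z$, for some $c'>0$. Hence $\ell_k-\ell_n\ge c'2^N$ on $S^kZ$. It remains to divide by $s\le k+2$.
\end{proof}

\section{A contact layer that carries a non-optimal plan}\label{s:ex}

\begin{proof}[Proof of Theorem \ref{neg}]
We work with finite measures and normalize at the end. All supports will lie in a fixed ball, so we may assume that $|c|\le M$ and take $a=M$, $b=0$.

\medskip\noindent{\bf Step 1: a bad plan on a line.}
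By hypothesis there is a finitely supported signed measure $\tau=\tau_+-\tau_-$ on $\mathcal L$ that annihilates affine functions and satisfies $\int(c(p,\cdot)-c(q,\cdot))\,d\tau<0$. Take finitely supported probability measures $\rho_p,\rho_q$ on $\mathcal L$, with barycenters $p,q$, that charge every point of $\supp\tau$. Scale $\tau$ so that $\tau_-\le\rho_p$ and $\tau_+\le\rho_q$. The martingale plans
\[
\pi^{\rm bad}=\delta_p\otimes\rho_p+\delta_q\otimes\rho_q,\qquad
\pi^{\rm good}=\delta_p\otimes(\rho_p+\tau)+\delta_q\otimes(\rho_q-\tau)
\]
satisfy $\cost[\pi^{\rm good}]<\cost[\pi^{\rm bad}]$.

The point $o=\Phi(4,0,0)$ lies strictly between $\Phi(\frac72,0,0)\in V_4$ and $\Phi(\frac92,0,0)\in V_5$. It is therefore interior to a simplex with vertices $v_0,\dots,v_d\in V_4\cup V_5$. By (b), there is an open ball $B$ about $o$ inside this simplex that is cut by the hyperplane $\Pi=\{\hat\ell_4=\hat\ell_5\}$ into two open halves, contained in $\inte\hat P_4$ and $\inte\hat P_5$. The theorem is invariant under affine changes of variables. We may thus assume that $\mathcal L\subseteq\Pi$ and that $\rho_p,\rho_q$ are supported in $B$.

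\medskip\noindent{\bf Step 2: the marginals and the plan.}
Let $\eta,\eps>0$ be small, and let $\mathbf n$ be the unit normal to $\Pi$ pointing into $\hat P_5$. For a measure $\sigma$, let $\sigma^{[\pm]}$ be its convolution with a fixed mollifier of radius $\eps$, translated by $\pm2\eps\mathbf n$. Define
\begin{align*}
(\mu^4,\nu^4)&=\eta(3/4)^4(\mu_4,\nu_4)+(\delta_p^{[-]},\rho_p^{[-]})+\eps(\mu_{W_4},\nu_{W_4}),\\
(\mu^5,\nu^5)&=\eta(3/4)^5(\mu_5,\nu_5)+(\delta_q^{[+]},\rho_q^{[+]})+\eps(\mu_{W_5},\nu_{W_5}),\\
(\mu^n,\nu^n)&=\eta(3/4)^n(\mu_n,\nu_n)\quad\text{for }n\ge6.
\end{align*}
For $n=4,5$, $W_n$ is an open convex set with $\overline{W_n}\subseteq\inte\hat P_n$ that contains the supports of the other terms. For $n\ge6$ put $W_n=V_n$. Let $\pi^n$ be optimal in $MT(\mu^n,\nu^n)$, and set
\[
\mu=\sum_n\mu^n,\qquad\nu=\sum_n\nu^n,\qquad\pi=\sum_n\pi^n.
\]
The marginals have $C_c^\infty$ densities, and $\Omega=\conv\bigcup_nW_n$.

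The support of $\mu^n$ is compact in $W_n$, where $\nu^n$ has positive density. A convex $g\ge0$ in $L^1(|\nu^n-\mu^n|)$ is therefore finite on $W_n$ and $\nu^n$-integrable. Lemma \ref{cell} then shows that $\mu^n,\nu^n$ are in strict convex order.

So are $\mu,\nu$. Indeed, let $g\ge0$ be convex, lower semi-continuous and in $L^1(|\nu-\mu|)$, with $\int g\,d(\nu-\mu)\le0$. It is finite on each $W_n$, hence on $\Omega$, and $\int g_j\,d(\nu-\mu)\to0$. Applying Proposition \ref{control} and Lemma \ref{cell} to $g_j$, we find that $g$ is affine on $\Omega_*$, on $W_4$ and on $W_5$. The last two sets overlap the first, so $g$ is affine on $\Omega$ by convexity.

\medskip\noindent{\bf Step 3: $\pi$ lies on a contact layer.}
By Theorem \ref{pos}, each $\pi^n$ lies on a contact layer, with affine functions $A^n_x$ and potential $\chi_n$. We claim that, after normalization, for $x$ in a Borel set $X_n\subseteq\supp\mu^n$ of full measure,
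\begin{equation}\label{poly}
|A^n_x(x)|+|\nabla A^n_x|\le Cn^3.
\end{equation}
Here $C$ may depend on $\eta$ and $\eps$, but not on $n$.

Let $n\ge6$, and fix a compact neighbourhood $Q\subseteq U$ of $\supp\mu_U$. Since $\chi_n$ is bounded on $\supp\mu_n$, Lemma \ref{defect} gives $\int\chi_n\,d(\nu_n-\mu_n)\le2M(n+2)$. By Lemma \ref{cell}, applied to $\chi_n^\Phi\circ S^n$, we can normalize so that $0\le\chi_n\le Cn$ on $\Phi(S^nQ)$. As $|D\Phi|=O(n^2)$ on $\hat P_n$, this set contains the $(Cn^2)^{-1}$-neighbourhood of $\supp\mu_n$. By \eqref{chi} and \eqref{chi2}, we have $A_x^n\le\chi_n+M$ and $A^n_x(x)\ge\chi_n(x)-M$ for almost every $x$. This proves \eqref{poly}. For $n=4,5$ the same two inequalities suffice, because $\chi_n$ is bounded near $\supp\mu^n$.

On $Y_n=\supp\nu^n$ put $\beta_n=\inf_{x\in X_n}(c(x,\cdot)-A^n_x)$. Then $|\beta_n|\le Cn^3$, and $\beta_n(y)+A^n_x(y)=c(x,y)$ holds $\pi^n$-a.e. For a large constant $\Lambda$, define
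\[
A_x=A^n_x+\Lambda\hat\ell_n\ \text{ for }x\in X_n,\qquad\beta=\beta_n-\Lambda\hat\ell_n\ \text{ on }Y_n.
\]
On $X_n\times Y_n$ the added terms cancel. There is one compact $Z\subseteq\inte P_0$ with $Y_k\subseteq\Phi(S^kZ)$ for all $k$. So for $k\ne n$ and $N=\max(k,n)$, Lemma \ref{sep} gives on $X_n\times Y_k$
\[
\beta(y)+A_x(y)\le CN^3-\Lambda c_Z2^N/N\le-M\le c(x,y),
\]
provided $\Lambda$ is large. Only finitely many cells lie outside a given neighbourhood of the origin. This proves (1).

The plan $\tilde\pi=\sum_n2^{-n}\pi^n$ and the partial sums $\sum_{n\le N}\pi^n$ lie on the same contact layer. Since $|\beta|\le C2^n$ on $Y_n$, the function $\beta$ is integrable for their second marginals, and they are optimal by \eqref{easy}. This proves (3) and (4).

\medskip\noindent{\bf Step 4: $\pi$ is not optimal.}
As $(\eta,\eps)\to0$, the marginals of $\pi^4$ converge weakly to $\delta_p$ and $\rho_p$, which have only one coupling. The same applies to $\pi^5$, and the other cells have total mass $O(\eta)$. Hence
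\begin{equation}\label{lim}
\cost[\pi]\longrightarrow\cost[\pi^{\rm bad}].
\end{equation}

We now fix $\eta$ and build a competitor for small $\eps$. Couple $\hat\mu=\delta_p^{[-]}+\delta_q^{[+]}$ with $\hat\nu=\rho_p^{[-]}+\rho_q^{[+]}$ as follows. For $|u|\le\eps$, let $T_u^\pm$ denote translation by $u\pm2\eps\mathbf n$, and set
\[
k_x=\begin{cases}
T_u^-(\rho_p-\tau_-)+T_u^+\tau_+&\text{if }x=T_u^-p,\\
T_u^+(\rho_q-\tau_+)+T_u^-\tau_-&\text{if }x=T_u^+q.
\end{cases}
\]
This coupling converges weakly to $\pi^{\rm good}$ as $\eps\to0$, and the barycenter $\bar k_x$ of $k_x$ satisfies $|\bar k_x-x|\le4\eps$.

To restore the barycenters, let $\theta_i$ be the uniform probability on a fixed small ball about $v_i$, with closure in $V_4\cup V_5$. Then $\theta_i\le C\nu_*$. Put $\kappa=\sqrt\eps$. For small $\eps$, the point $x-\frac{1-\kappa}{\kappa}(\bar k_x-x)$ lies in $B$. Let $\lambda_i(x)\ge0$ be its barycentric coordinates with respect to $v_0,\dots,v_d$. The kernel
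\[
(1-\kappa)k_x+\kappa\sum_i\lambda_i(x)\theta_i
\]
has barycenter $x$. It defines a martingale plan $\pi^\eps$, still converging to $\pi^{\rm good}$, from $\hat\mu$ to $(1-\kappa)\hat\nu+\kappa\theta$. Here $\theta$ has mass $2$ and $\theta\le C\nu_*$, with $C$ independent of $\eps$.

The signed measure $\sigma=\hat\nu-\theta$ annihilates affine functions, because $\hat\nu$ and the second marginal of $\pi^\eps$ both have the mass and barycenter of $\hat\mu$. It is supported in a compact set $Q\subseteq\Omega_*$ that does not depend on $\eps$. By Proposition \ref{control}, for every convex $g:\R^d\to\R$,
\[
\Big|\int g\,d\sigma\Big|\le4\osc_Qg\le C\int g\,d(\nu_*-\mu_*).
\]
For small $\eps$, it follows that $\eta\nu_*+\kappa\sigma$ is a positive measure that dominates $\eta\mu_*$ in the convex order. By Strassen's theorem they are joined by a martingale plan, whose mass is $O(\eta)$. Add to it $\pi^\eps$ and martingale plans for the pairs $\eps(\mu_{W_n},\nu_{W_n})$, $n=4,5$. The sum belongs to $MT(\mu,\nu)$, and so
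\[
\limsup_{\eps\to0}\ \min_{MT(\mu,\nu)}\cost\ \le\ \cost[\pi^{\rm good}]+M\eta\,\mu_*(\R^d).
\]
Comparing this with \eqref{lim}, we obtain (2) by choosing first $\eta$ and then $\eps$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Let $\mu,\nu,\pi$ be given by Theorem \ref{neg} for $c(x,y)=|x-y|$. Let $\Gamma$ be a contact layer carrying $\pi$, with $x\in\conv\Gamma_x$ whenever $\Gamma_x\ne\emptyset$. We first check that the union of $\Gamma$ with the diagonal is finitely exposable; compare \cite[Theorem 2.3(3)]{GKL}.

Enlarge a given finite $F\subseteq\Gamma$ so that $x\in\conv F_x$ for each $x$ in its first projection $X_F$. Put $\beta=\min_{x\in X_F}(|x-\cdot|-A_x)$ on $\R^d$. If the minimum at $z$ is attained by $x$, the triangle inequality shows that $A'_z=A_x-|x-z|$ satisfies $\beta+A'_z\le|z-\cdot|$, with equality at $z$. This exposes $(z,z)$ when $z\notin X_F$. When $z\in X_F$, we have $A_z\ge A'_z$ on $F_z$ and hence at $z$, so $A_z$ already exposes $(z,z)$.

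Thus, for every compactly supported finite measure $\lambda$, the plan $\pi+(\mathrm{id},\mathrm{id})_\#\lambda$ between $\mu+\lambda$ and $\nu+\lambda$ is concentrated on a finitely exposable set. It is not optimal, since $\pi$ can be replaced by a cheaper plan. For (1), take $\lambda=(\mu+\nu)/\eps$, which changes neither $\Omega$ nor $\nu-\mu$. For (2), take a large multiple of Lebesgue measure on a ball containing $\overline\Omega$ in its interior. Finally, normalize the masses.
\end{proof}

\appendix
\section{A measurable choice of the triple}\label{app}

We keep the notation of Step 2 in Section \ref{s:disp}, and let $Y=\{\beta>-\infty\}$. The function $\alpha(x):=-A_x(x)=\pi_x(\beta-c(x,\cdot))$ is Borel on $X$. Consider the set of $(x,v)\in X\times\R^d$ such that
\[
c(x,y)-\beta(y)+\alpha(x)+v\cdot(y-x)\ge0\quad\text{for all }y\in Y.
\]
As $c$ is continuous, it is enough to test this inequality on a countable dense subset of the graph of $\beta|_Y$. The set is therefore Borel, and its section over $x$ contains $-\nabla A_x$. The Jankov--von Neumann theorem gives a selection $v=\gamma(x)$, which is Borel after a $\mu$-null set is removed from $X$. With this choice, the left-hand side is non-negative and has zero $\pi_x$-integral. It thus vanishes $\pi$-a.e., and $\pi$ is concentrated on a contact layer for $(\alpha,\gamma,\beta)$.

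\end{document}
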